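\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Coro}{Corollary}
\theoremstyle{definition}
\newtheorem{Algo}{Algorithm}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}[1]{\left\|#1\right\|_{\rm TV}}

\begin{document}

\title{On the Worst-Case Convergence Rate of Interacting Tempering
under Moment Conditions on the Auxiliary Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atchad\'e and Wang proved that importance resampling MCMC with bounded weights
converges at rate $n^{-1}$ in total variation for every auxiliary chain, Markov
or not, whose empirical measure has bias and mean square error $O(n^{-1})$,
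uniformly over test functions bounded by one. For interacting tempering they
obtained $n^{-1/2}$ under other assumptions. We show that under the same two
moment conditions, with bounded positive weights, the worst-case rate of
interacting tempering is exactly $n^{-1}\log\log n$. The upper bound holds for
every kernel that preserves the target. It is attained, for all large $n$, by a
Gibbs sampler for a spike-and-slab density, fed by a specially constructed
stationary auxiliary sequence. The factor $\log\log n$ can be removed if the
weights are bounded away from zero, or if the decrease of the log weight in one
step of the kernel has a uniformly bounded exponential moment.
\medskip

\noindent{\it MSC2020 subject classifications:} Primary 65C05, 65C40; Secondary 60J05.
\end{abstract}

\section{Introduction}

One way to help a Markov Chain Monte Carlo (MCMC) sampler with a difficult
target $\pi$ is to run an auxiliary chain for an easier distribution $\pi_Y$,
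and to let the main chain jump now and then to a state that the auxiliary chain
has visited. The jumps have to be corrected by the weight
$w=\dd\pi/\dd\pi_Y$. The {\it importance resampling MCMC} (IRMCMC) algorithm
\cite{A09} selects a past state with probability proportional to its weight. The
{\it interacting tempering} (IT) algorithm \cite{AJDD,FMP}, which derives from
the equi-energy sampler \cite{KZW}, selects a past state uniformly and submits it
to a Metropolis test.

Atchad\'e and Wang \cite{AW} studied how fast the law of the main chain
approaches $\pi$ when $w$ is bounded. Their bound for IRMCMC involves the
auxiliary chain only through the bias and the mean square error of its empirical
averages. If both are $O(n^{-1})$, so is the total variation distance. The
auxiliary chain need not be Markov, and this matters because it is often the
output of another adaptive algorithm. For IT they proved the rate $n^{-1/2}$,
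assuming a sub-Gaussian deviation bound, a condition on the lower tail of $w$,
and continuity conditions. In this paper, we ask what IT achieves under the two
moment conditions that suffice for IRMCMC.

Laws of large numbers and central limit theorems for algorithms of this kind can
be found in \cite{AJDD,BDD,DD,FMP,FMPV}. Del Moral and Doucet \cite{DD} assume
that the invariant law of the main kernel is Lipschitz in the empirical measure,
in a weak sense involving one test function at a time. Fort, Moulines, Priouret
and Vandekerkhove \cite{FMPV} handle the nonlinear terms of IT by assuming moment
bounds for $V$-statistics of all orders. They point out that such bounds are the
main difficulty when the auxiliary chain is neither Markov nor mixing. Pillai and
Smith \cite{PS} give finite sample bounds under curvature conditions. The lower
bounds in \cite{Barta,EL,SW} concern the growth of the mixing time with the size
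of the problem. We know of no earlier work that determines the rate of IT under
the two moment conditions alone.

We prove that this rate is $n^{-1}\log\log n$. The upper bound
(Theorem~\ref{thm:upper}) holds for bounded positive weights and needs no
ergodicity, continuity or tail assumption. The main result is that the iterated
logarithm cannot be removed (Theorem~\ref{thm:lower} and
Example~\ref{ex:gibbs}). We exhibit a target, a kernel and an auxiliary chain for
which IRMCMC has error $O(n^{-1})$, while IT has error of exact order
$n^{-1}\log\log n$. For an atomless target, the $O(n^{-1})$ rate of \cite{AW}
carries over to IT for all kernels if and only if $w$ is essentially bounded away
from zero (Corollary~\ref{cor:iff}). The loss comes from moves that take a state
of large weight to one of very small weight. It disappears when such moves are
rare enough (Theorem~\ref{thm:short}), as they are for symmetric Metropolis
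kernels when $\pi_Y$ is a tempered version of $\pi$. The auxiliary sequence in
our lower bound is built for the purpose. It is stationary and ergodic, and has
marginal law exactly $\pi_Y$, but we do not claim that it can be replaced by a
Markov chain on the same space.

The iterated logarithm has a simple origin. About $\log n$ dyadic scales of $w$
are relevant at time $n$. Across these scales the acceptance probability
$1\wedge(w(z)/w(x))$ resembles a triangular matrix of ones, and triangular
truncation of $L\times L$ matrices has norm of order $\log L$, by a result of
Kwapie\'n and Pe{\l}czy\'nski \cite{KP}. To exploit this we borrow the
coefficients of Fej\'er's continuous function with a divergent Fourier series
\cite[Chapter VIII]{Z}. In the upper bound the acceptance probability enters
twice, so a direct estimate loses $(\log\log n)^2$. A stopping argument on the
scales removes one of the two factors.

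Notation is fixed below. Section~\ref{sec:IT} defines the algorithm and proves
the upper bounds. Section~\ref{sec:lower} contains the lower bound and the
example.

\subsection{Notation}

Let $\X$ be a Polish space, and let $\pi$ and $\pi_Y$ be Borel probability
measures on it with $\pi(\dd x)=w(x)\pi_Y(\dd x)$. Throughout the paper,
\[
w>0\qquad\mbox{and}\qquad M:=\sup_{x\in\X}w(x)<\infty .
\]
Note that $M\ge1$. All sets and functions are measurable. Kernels act on
functions to their right and on measures to their left. For a finite signed
measure $\mu$ we put $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$, and for probability
measures $\TV{\mu-\nu}=\frac12\|\mu-\nu\|$. We write $\mathcal L_Z$ for the law
of $Z$, $\|Z\|_2=(\E|Z|^2)^{1/2}$, and $\E[Z;\Gamma]=\E[Z\one_\Gamma]$.

An {\it auxiliary chain} is any sequence $\{Y_n\}_{n\ge1}$ of $\X$-valued random
variables. Its empirical measure is $\theta_n=n^{-1}\sum_{i=1}^n\delta_{Y_i}$,
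and $\theta_0$ is an arbitrary point mass. The bias and the mean square error are
\[
b_n=\sup_{|f|\le1}\big|\E\theta_n(f)-\pi_Y(f)\big|,\qquad
v_n=\sup_{|f|\le1}\E\big(\theta_n(f)-\pi_Y(f)\big)^2 .
\]
The letters $c$ and $C$ stand for positive finite constants whose values are not
fixed. They never depend on $n$.

\section{Interacting tempering algorithm}\label{sec:IT}

Let $P$ be a Markov kernel with $\pi P=\pi$, and put
$\alpha(x,z)=1\wedge(w(z)/w(x))$.

\begin{Algo}[IT]\label{algo}
Choose $\epsilon\in(0,1)$ and $X_0=x_0$. Given the whole auxiliary chain and
$X_0,\dots,X_n$, obtain $X_{n+1}$ as follows. With probability $1-\epsilon$, draw
it from $P(X_n,\cdot)$. Otherwise draw $Z$ from $\theta_n$, move to $Z$ with
probability $\alpha(X_n,Z)$, and stay at $X_n$ if the move is refused.
\end{Algo}

For a finite signed measure $\mu$, define the operator
\[
A_\mu g(x)=\epsilon\int\alpha(x,z)\big(g(z)-g(x)\big)\mu(\dd z).
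\]
Given the auxiliary chain, $X_{n+1}$ is drawn from $P_{\theta_n}(X_n,\cdot)$,
where
\[
P_\theta=(1-\epsilon)P+\epsilon I+A_\theta .
\]

\subsection{Convergence rate under moment conditions}

\begin{Thm}\label{thm:upper}
There is a constant $C$, depending only on $\epsilon$ and $M$, such that for
every $P$, every auxiliary chain, and all integers $n,L\ge1$ with
$\pi(w\le Me^{-L})\le1/n$, Algorithm~\ref{algo} satisfies
\[
\TV{\mathcal L_{X_n}-\pi}\le C\Big[b_n+\Big(v_n+\frac1n\Big)\log(L+3)\Big].
\]
\end{Thm}

The proof is in Section~\ref{sec:proofs}. We apply the theorem under the
following condition, which is Assumption A1 of \cite{AW}. By
\cite[Corollary 1]{AW}, it gives IRMCMC a total variation error $O(n^{-1})$ for
every $P$.

\begin{itemize}
\item[\bf A1] $\sup_n nb_n<\infty$ and $\sup_n nv_n<\infty$.
\end{itemize}

\begin{Coro}\label{cor:upper}
Under A1,
\[
\TV{\mathcal L_{X_n}-\pi}\le \frac{C\log\log n}{n},\qquad n\ge3 .
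\]
If also $w\ge\delta$ $\pi$-almost everywhere for some $\delta>0$, the distance is
at most $C/n$.
\end{Coro}

\begin{proof}
Since $\pi(w\le t)\le t$, the value $L=1+\lceil\log(Mn)\rceil$ is always allowed.
In the second case $L$ can be chosen independently of $n$.
\end{proof}

\begin{Rem}
The rate $n^{-1/2}$ in \cite[Theorem 3]{AW} is derived from the assumption that,
for all $n\ge1$, $t>0$ and $|f|\le1$,
\begin{equation}\label{eq:AW}
\PP\big(\sqrt n\,|\theta_n(f)-\pi_Y(f)|>t\big)
\le C\exp\Big(-\frac{t^2}{C\,{\rm Var}_{\pi_Y}(f)}\Big).
\end{equation}
This implies $v_n\le C/n$ and $b_n\le Cn^{-1/2}$. Theorem~\ref{thm:upper}
therefore recovers that rate without the tail and continuity conditions.

Under \eqref{eq:AW} the exponent $1/2$ is optimal, but only because the bias is
not controlled. Take $\pi=\pi_Y$ uniform on $\{\pm1\}$, $P(x,\cdot)=\pi$, and
independent $Y_i$ with mean $1/(2\sqrt i)$. Then \eqref{eq:AW} follows from
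Hoeffding's inequality, and $\E X_n\sim\epsilon n^{-1/2}$.

We also note that \eqref{eq:AW} cannot hold when $\pi_Y$ is atomless. Split $\X$
into $N\ge4$ sets of $\pi_Y$-measure $1/N$, and apply \eqref{eq:AW} to their
indicators with $n=1$ and $t=1/2$. Summing gives $1\le CNe^{-N/(4C)}$, which is
false for large $N$.
\end{Rem}

The logarithm can also be removed by a condition on the kernel.

\begin{itemize}
\item[\bf A2] There are $a\in(0,1]$ and $\Lambda<\infty$ such that
$\int P(x,\dd y)\,(w(x)/w(y))^a\le\Lambda$ for all $x\in\X$.
\end{itemize}

\begin{Thm}\label{thm:short}
Under A2, for every auxiliary chain and every $n\ge1$,
\[
\TV{\mathcal L_{X_n}-\pi}\le C\big(b_n+v_n+n^{-1}\big),
\]
where $C$ depends only on $\epsilon$, $M$, $a$ and $\Lambda$.
\end{Thm}

\begin{Rem}
Suppose that $\pi$ has a bounded positive density, that $\pi_Y\propto\pi^\beta$
with $\beta\in(0,1)$, and that $P$ is a Metropolis kernel with a symmetric
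proposal. Then A2 holds with $a=1$ and $\Lambda=2$, because
$(1\wedge t)\,t^{\beta-1}\le1$ for all $t>0$.
\end{Rem}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:short}}\label{sec:proofs}

Put $\kappa=\epsilon/M$. As for the independence sampler \cite{MT}, the bound
$\alpha(x,z)\ge w(z)/M$ gives
\begin{equation}\label{eq:doeblin}
P_\theta(x,\dd z)\ge(1-\epsilon)P(x,\dd z)+\kappa w(z)\theta(\dd z).
\end{equation}
If $\theta(w)>0$, then $P_\theta$ contracts total variation by the factor
$1-\kappa\theta(w)$, and has a unique invariant law $\pi_\theta$. The invariant
law of $Q:=P_{\pi_Y}$ is $\pi$. Define
\[
R(x,\cdot)=Q(x,\cdot)-\kappa\pi,\qquad G=\sum_{t\ge0}R^t .
\]
By \eqref{eq:doeblin}, $G\ge R\ge(1-\epsilon)P\ge0$. Moreover $G1=1/\kappa$ and
$\pi G=\pi/\kappa$, so $(I-Q)Gf=f-\pi(f)$. Integrating against $\pi_\theta$ gives
the usual perturbation identity (see \cite{FMPV} for its use with IT):
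\begin{equation}\label{eq:pert}
\pi_\theta(f)-\pi(f)=\pi_\theta A_{\theta-\pi_Y}Gf .
\end{equation}

Fix $n$ and let $\Omega=\{\theta_n(w)\ge1/4\}$. Since $\pi_Y(w)=1$, Chebyshev's
inequality gives $\PP(\Omega^c)\le Cv_n$. The first lemma reduces the problem to
the random measure $\pi_{\theta_n}$.

\begin{Lem}\label{lem:freeze}
If $\Gamma\subset\Omega$ is an event determined by the auxiliary chain and
$|f|\le1$, then
\[
\big|\E f(X_n)-\pi(f)-\E[\pi_{\theta_n}(f)-\pi(f);\Gamma]\big|
\le \frac Cn+2\PP(\Gamma^c).
\]
\end{Lem}

\begin{proof}
Condition on the auxiliary chain and suppose that $\Omega$ occurs. For
$0\le j\le n$ we have $\TV{\theta_j-\theta_n}\le(n-j)/n$. The same bound holds for
$\TV{P_{\theta_j}(x,\cdot)-P_{\theta_n}(x,\cdot)}$, since
$P_\theta=\int P_{\delta_z}\theta(\dd z)$. Let $d_j$ be the total variation
distance from the conditional law of $X_j$ to $\pi_{\theta_n}$, and let
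$\rho=1-\kappa/4$. Then $d_{j+1}\le\rho d_j+(n-j)/n$. Hence
$d_n\le\rho^n+n^{-1}\sum_{k\ge1}k\rho^{k-1}\le C/n$, and the lemma follows.
\end{proof}

For the rest of this section write
\[
\theta=\theta_n,\qquad D=\theta-\pi_Y,\qquad b=b_n,\qquad v=v_n+1/n,
\]
and for integers $k\ge0$,
\[
U_k=\{w>Me^{-k}\},\qquad N_k=\X\setminus U_k,\qquad \lambda_k=\log(k+3).
\]
Thus $N_0=\X$ and $\pi(N_k)\le Me^{-k}$. The test functions $f$ and $g$ below are
never random.

\begin{Lem}\label{lem:fourier}
Let $k\ge1$ and $|g|\le1$.
\begin{itemize}
\item[(a)] There is a random variable $W_k(g)$ such that
$\sup_{U_k}|A_Dg|\le W_k(g)$ and $\|W_k(g)\|_2\le C\lambda_k\sqrt v$.
\item[(b)] If $\mu$ is a random finite signed measure with
$\|\mu(f)\|_2\le\sigma$ for all $|f|\le1$, then
$\E|\mu(\one_{U_k}A_Dg)|\le C\lambda_k\sigma\sqrt v$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $a_k(s)=\exp(-{\rm dist}(s,[0,k]))$, which equals $1\wedge e^s$ for $s\le k$.
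Its Fourier transform is
\[
\hat a_k(\tau)=\int a_k(s)e^{-\ii\tau s}\dd s
=2e^{-\ii\tau k/2}\,\frac{\cos(\tau k/2)+\tau^{-1}\sin(\tau k/2)}{1+\tau^2}.
\]
The numerator is at most $1+\min(k/2,|\tau|^{-1})$ in absolute value. So the
complex measure $m_k(\dd\tau)=\hat a_k(\tau)\dd\tau/(2\pi)$ has total variation at
most $C\lambda_k$. If $x\in U_k$ and $z\in\X$, then $s=\log(w(z)/w(x))<k$, so
$\alpha(x,z)=a_k(s)$. Fourier inversion yields, for $x\in U_k$,
\begin{equation}\label{eq:factor}
A_Dg(x)=\epsilon\int w(x)^{-\ii\tau}
\big[D(w^{\ii\tau}g)-g(x)D(w^{\ii\tau})\big]\,m_k(\dd\tau).
\end{equation}
Take $W_k(g)=\int(|D(w^{\ii\tau}g)|+|D(w^{\ii\tau})|)\,|m_k|(\dd\tau)$. For
complex $f$ with $|f|\le1$ we have $\|D(f)\|_2\le\sqrt{2v}$, so (a) follows from
Minkowski's inequality. For (b), integrate \eqref{eq:factor} over $U_k$ against
$\mu$. For each $\tau$ this produces two terms of the form $\mu(f_1)D(f_2)$ with
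$|f_1|,|f_2|\le1$, and the Cauchy--Schwarz inequality applies to each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k_0\ge1$ be the least integer with $Me^{-k_0}\le\kappa/2$. We may assume
$L\ge k_0$, since replacing $L$ by $L\vee k_0$ only changes the constant. Write
$\lambda=\lambda_L$, and note that $\pi(N_L)\le1/n\le\min(v,\sqrt v)$.

\smallskip\noindent{\it Step 1: the mass that $\pi_\theta$ gives to small weights.}
For $k\ge k_0$, let $h_k(x)$ be the probability that a chain with the substochastic
kernel $R$, started at $x$, visits $N_k$ before it is killed. Then $h_k=1$ on
$N_k$, $h_k=Rh_k$ on $U_k$, and $h_k\le G\one_{N_k}$. In particular
$\pi(h_k)\le\pi(N_k)/\kappa\le1/2$. Let
\[
\Omega_k=\{\theta(w(1-h_k))\ge1/4\}\subset\Omega .
\]
Since $\pi_Y(w(1-h_k))\ge1/2$, we have $\PP(\Omega_k^c)\le Cv$.

On $U_k$ we have $P_\theta h_k-h_k=\kappa\pi(h_k)+A_Dh_k\le\pi(N_k)+A_Dh_k$. On
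$N_k$, if $\Omega_k$ occurs, \eqref{eq:doeblin} gives
$P_\theta h_k-h_k=-P_\theta(1-h_k)\le-\kappa/4$. The function $P_\theta h_k-h_k$
has $\pi_\theta$-mean zero, so
\begin{equation}\label{eq:tail}
\pi_\theta(N_k)\le\frac4\kappa\big[\pi(N_k)+\pi_\theta(\one_{U_k}A_Dh_k)\big]
\qquad\mbox{on }\Omega_k .
\end{equation}

\noindent{\it Step 2: the first scale with too much mass.}
Put $C_1=8M/\kappa$, and on $\Omega$ define
\[
J=\inf\{k\ge0:\pi_\theta(N_k)>C_1e^{-k}\}.
\]
Then $J\ge k_0$, because $C_1e^{-k}>1$ for $k<k_0$. For $|g|\le1$ let
$W(g)=C_1\sum_{j\ge0}e^{-j}W_{j+1}(g)$. By Lemma~\ref{lem:fourier}(a),
$\|W(g)\|_2\le C\sqrt v$. Splitting $U_k$ into the sets $N_j\cap U_{j+1}$,
$0\le j<k$, we get
\begin{equation}\label{eq:belowJ}
\pi_\theta(\one_{U_k}|A_Dg|)\le W(g)\qquad\mbox{on }\Omega\cap\{J\ge k\}.
\end{equation}
Suppose that $k\ge k_0$, $J\ge k$, $\Omega_k$ occurs and $W(h_k)\le Me^{-k}$. Then
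\eqref{eq:tail} and \eqref{eq:belowJ} give $\pi_\theta(N_k)\le C_1e^{-k}$, so
$J\ne k$. Consequently
\begin{equation}\label{eq:J}
\PP(\Omega,\,J=k)\le\PP(\Omega_k^c)+\PP\big(W(h_k)>Me^{-k}\big)\le Ce^{2k}v .
\end{equation}
Set $k_1=\lceil\log\lambda\rceil$, and split $\Omega_L$ into
$\Gamma=\Omega_L\cap\{J>k_1\}$ and $\Gamma'=\Omega_L\cap\{J\le k_1\}$. By
\eqref{eq:J},
\begin{equation}\label{eq:bad}
\PP(\Gamma')\le\PP(\Gamma^c)\le C\lambda^2v .
\end{equation}

\noindent{\it Step 3: a mean square bound on $\Gamma$ with no logarithm.}
For $|g|\le1$ put $u_g=\one_{U_L}A_Dg$. Since $|A_Dg|\le4$, identity
\eqref{eq:pert} shows that for $|f|\le1$ and $g=\kappa Gf$,
\begin{equation}\label{eq:trunc}
\big|\kappa(\pi_\theta-\pi)(f)-\pi_\theta(u_g)\big|\le4\pi_\theta(N_L)
\qquad\mbox{on }\Omega .
\end{equation}
On $\Gamma$ we have $\pi_\theta(N_{k_1})\le C_1/\lambda$. Hence, for any
$|g|\le1$, \eqref{eq:belowJ} gives $|\pi_\theta(u_g)|\le W(g)+C_1W_L(g)/\lambda$
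on $\Gamma$, and so $\|\one_\Gamma\pi_\theta(u_g)\|_2\le C\sqrt v$. With $g=h_L$,
this and \eqref{eq:tail} give $\|\one_\Gamma\pi_\theta(N_L)\|_2\le C\sqrt v$. Now
\eqref{eq:trunc} yields
\begin{equation}\label{eq:L2}
\sup_{|f|\le1}\|\one_\Gamma(\pi_\theta-\pi)(f)\|_2\le C\sqrt v .
\end{equation}

\noindent{\it Step 4: the bias.}
Let $|g|\le1$. By \eqref{eq:L2} and Lemma~\ref{lem:fourier}(b), applied to
$\mu=\one_\Gamma(\pi_\theta-\pi)$,
\[
\E\big[|(\pi_\theta-\pi)(u_g)|;\Gamma\big]\le C\lambda v .
\]
Next, $\pi(u_g)=D(\psi)$ for a nonrandom function $\psi$ with $|\psi|\le2$. By the
Cauchy--Schwarz inequality and \eqref{eq:bad},
\[
\big|\E[\pi(u_g);\Gamma]\big|\le2b+2\sqrt{v\,\PP(\Gamma^c)}\le 2b+C\lambda v .
\]
On $\Gamma'$ we use \eqref{eq:belowJ} at $k=J$, together with
$\pi_\theta(N_J)\le\pi_\theta(N_{J-1})\le C_1e^{1-J}$. This gives
$|\pi_\theta(u_g)|\le W(g)+4C_1e^{1-J}$. By \eqref{eq:J} and \eqref{eq:bad},
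\[
\E\big[|\pi_\theta(u_g)|;\Gamma'\big]
\le C\sqrt{v\,\PP(\Gamma')}+C\sum_{k=0}^{k_1}e^{-k}e^{2k}v\le C\lambda v .
\]
Adding the three estimates,
\[
\sup_{|g|\le1}\big|\E[\pi_\theta(u_g);\Omega_L]\big|\le C(b+\lambda v).
\]
With $g=h_L$ and \eqref{eq:tail}, this gives
$\E[\pi_\theta(N_L);\Omega_L]\le C(b+\lambda v)$. Then \eqref{eq:trunc} gives
$|\E[(\pi_\theta-\pi)(f);\Omega_L]|\le C(b+\lambda v)$ for all $|f|\le1$. We
conclude by applying Lemma~\ref{lem:freeze} to the event $\Omega_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
As in \cite{FMP,FMPV}, we use a negative power of the weight as a drift function.
For $0<\delta\le a$ let $V_\delta=(M/w)^\delta\ge1$. We claim that
\[
\alpha(x,z)\big(V_\delta(z)-V_\delta(x)\big)
\le\delta V_\delta(x)+\frac{w(z)}M\big(V_\delta(z)-V_\delta(x)\big).
\]
If $w(z)\ge w(x)$, this follows from $\alpha(x,z)\ge w(z)/M$. If $t=w(z)/w(x)<1$,
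the left side equals $(t^{1-\delta}-t)V_\delta(x)\le\delta V_\delta(x)$, and the
last term is positive. Also $PV_\delta\le\Lambda^{\delta/a}V_\delta$, by A2 and
Jensen's inequality. So there is $\delta_0\in(0,a]$ such that, for
$\delta\le\delta_0$ and every probability measure $\nu$,
\begin{equation}\label{eq:drift}
P_\nu V_\delta\le\big(1+\kappa/8-\kappa\nu(w)\big)V_\delta+\kappa\nu(wV_\delta),
\qquad \kappa\nu(wV_\delta)\le1 .
\end{equation}
From now on $\delta=\delta_0/2$ and $V=V_\delta$. On $\Omega$, \eqref{eq:drift}
gives $P_\theta V^2\le(1-\kappa/8)V^2+1$, and hence $\pi_\theta(V^2)\le8/\kappa$.
With $\nu=\pi_Y$ it gives $RV\le(1-\kappa/2)V$, and hence $GV\le2V/\kappa$. These
bounds extend \eqref{eq:pert} to all $|f|\le V$ on $\Omega$.

We have $\alpha(x,z)V(z)=V(x)\tilde a(s)$, where $s=\log(w(z)/w(x))$ and
$\tilde a(s)=(1\wedge e^s)e^{-\delta s}$. The Fourier transform of $\tilde a$ is
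$[(1-\delta-\ii\tau)(\delta+\ii\tau)]^{-1}$, which is integrable. Thus there is a
finite complex measure $m$ such that, for all $x\in\X$ and all $g$ with $g/V$
bounded,
\begin{equation}\label{eq:factorV}
A_Dg(x)=\epsilon V(x)\int w(x)^{-\ii\tau}
\big[D(w^{\ii\tau}g/V)-g(x)D(w^{\ii\tau}/V)\big]\,m(\dd\tau).
\end{equation}
First let $|f|\le V$ and $g=Gf$. By \eqref{eq:factorV}, $|A_Dg|\le V^2W$ for a
random variable $W$ with $\|W\|_2\le C\sqrt v$. So \eqref{eq:pert} gives
\[
\sup_{|f|\le V}\|\one_\Omega(\pi_\theta-\pi)(f)\|_2\le C\sqrt v .
\]
Now let $|f|\le1$ and $g=Gf$, so that $|g|\le1/\kappa$, and write
\[
(\pi_\theta-\pi)(f)=\pi(A_Dg)+(\pi_\theta-\pi)(A_Dg).
\]
The first term is $D(\psi)$ for a nonrandom $\psi$ with $|\psi|\le C$. Its
expectation on $\Omega$ is at most $C(b+\PP(\Omega^c))$ in absolute value. For the
second term, integrate \eqref{eq:factorV} against $\pi_\theta-\pi$. The functions
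$Vw^{-\ii\tau}$ and $Vgw^{-\ii\tau}$ are bounded by $CV$, so the Cauchy--Schwarz
inequality gives $\E[|(\pi_\theta-\pi)(A_Dg)|;\Omega]\le Cv$.
Lemma~\ref{lem:freeze} finishes the proof.
\end{proof}

\section{Lower bound for interacting tempering}\label{sec:lower}

\subsection{Failure of the rate $n^{-1}$}

The next assumption says that $P$ can move from states of large weight to states
of arbitrarily small weight, with probability bounded below.

\begin{itemize}
\item[\bf A3] There are $c_0>0$ and sets $E_k,S_k,T_k$, $k\ge1$, with
$\pi_Y(E_k)>0$ and $\pi_Y(T_k)>0$, such that:
\begin{itemize}
\item[(i)] $w(x)\ge c_0$ and $P(x,S_k)\ge c_0$ for all $x\in E_k$;
\item[(ii)] along the list $T_1,S_1,T_2,S_2,\dots$, the supremum of $w$ on each
set is at most half of its infimum on the preceding set.
\end{itemize}
\end{itemize}

Under A3, define
\[
q_L=\min_{k\le3L}\min\{\pi_Y(E_k),\pi_Y(T_k)\},\qquad
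L(t)=\max\{L\ge1:\ L/q_L\le t^{1/8}\},
\]
with $\max\emptyset=0$. The function $L(t)$ is nondecreasing and tends to infinity.

\begin{Thm}\label{thm:lower}
Suppose that A3 holds. There is a stationary ergodic auxiliary chain with marginal
law $\pi_Y$ such that
\begin{equation}\label{eq:hoeff}
\PP\big(\sqrt n\,|\theta_n(f)-\pi_Y(f)|>t\big)\le4e^{-ct^2},
\qquad n\ge1,\ t>0,\ |f|\le1,
\end{equation}
and such that Algorithm~\ref{algo} satisfies, for every $x_0$ and every $n\ge1$,
\begin{equation}\label{eq:lower}
\TV{\mathcal L_{X_n}-\pi}\ge\frac{c\log(1+L(n))-C}{n}.
\end{equation}
The constants depend only on $\epsilon$, $M$ and $c_0$. In particular A1 holds
with $b_n=0$, and yet $n\TV{\mathcal L_{X_n}-\pi}\to\infty$.

If moreover $q_L\ge\exp(-L^p)$ for some $p\ge1$ and all large $L$, then
$\TV{\mathcal L_{X_n}-\pi}$ lies between two positive multiples of
$n^{-1}\log\log n$ for all large $n$.
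\end{Thm}

The proof is in Section~\ref{sec:prooflower}. The theorem identifies the atomless
targets for which the IRMCMC rate of \cite{AW} extends to IT.

\begin{Coro}\label{cor:iff}
(a) Suppose that
\begin{equation}\label{eq:drop}
\inf_{\delta>0}\ \operatorname*{ess\,sup}_{x}\ w(x)P(x,\{w<\delta\})>0,
\end{equation}
where the essential supremum refers to $\pi$. Then
$n\TV{\mathcal L_{X_n}-\pi}\to\infty$ for some auxiliary chain satisfying A1.

(b) Let $\pi$ be atomless. Then $\TV{\mathcal L_{X_n}-\pi}=O(n^{-1})$ for every
$\pi$-invariant $P$ and every auxiliary chain satisfying A1 if and only if $w$ is
$\pi$-essentially bounded away from zero. The same equivalence holds when $P$ is
restricted to reversible, uniformly ergodic kernels.
\end{Coro}

\begin{proof}
(a) Let $c_1>0$ be smaller than the infimum in \eqref{eq:drop}. By monotone
convergence, for each $\delta>0$ there is $\delta'\in(0,\delta)$ such that the band
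$H=\{\delta'\le w<\delta\}$ satisfies $\pi\{x:w(x)P(x,H)>c_1\}>0$. Then also
$\pi(H)=\pi P(H)>0$. Repeating this with $\delta'/2$ in place of $\delta$ produces
bands $H_1,H_2,\dots$. Assumption A3 holds with $T_k=H_{2k-1}$, $S_k=H_{2k}$,
$E_k=\{x:w(x)P(x,S_k)>c_1\}$ and $c_0=c_1/M$.

(b) Sufficiency is part of Corollary~\ref{cor:upper}. Suppose that $w$ is not
essentially bounded away from zero. Choose disjoint sets $S_k\subset\{w<4^{-k}\}$,
$k\ge1$, of positive measure. We have $\sum_k\pi(S_k)\le1/3$ and
$\pi(w\ge1/2)\ge1/2$. Since $\pi$ is atomless, there are disjoint sets
$E_k\subset\{w\ge1/2\}$ with $\pi(E_k)=\pi(S_k)$. Let $P_0(x,\cdot)$ be
$\pi(\cdot\mid S_k)$ for $x\in E_k$, $\pi(\cdot\mid E_k)$ for $x\in S_k$, and
$\delta_x$ for all other $x$. The kernel
$P(x,\cdot)=\frac12P_0(x,\cdot)+\frac12\pi$ is reversible and uniformly ergodic,
and it satisfies \eqref{eq:drop}.
\end{proof}

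\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

The sets in A3(ii) are pairwise disjoint. In this subsection $g$ is the indicator
of $\bigcup_lT_l$. Iterating \eqref{eq:pert} produces the bilinear form
\[
B(\mu,\nu)=\pi A_\mu GA_\nu g
\]
on finite signed measures. We first find perturbations of $\pi_Y$ that are small
for each single test function but large for $B$.

\begin{Lem}\label{lem:fejer}
For each $L\ge1$ there are signed measures $\gamma_k\ll\pi_Y$, $L<k\le2L$, with
$\gamma_k(\X)=0$, such that
\begin{gather}
\sum_k\Big|\frac{\dd\gamma_k}{\dd\pi_Y}\Big|\le\frac{2L}{q_L},\label{eq:dens}\\
\sup_{|f|\le1}\sum_k\gamma_k(f)^2\le C,\label{eq:bessel}\\
\sum_kB(\gamma_k,\gamma_k)\ge c\log(L+1)-C.\label{eq:large}
\end{gather}
The constants do not depend on $L$.
\end{Lem}

\begin{proof}
Let $e_k=\pi_Y(\cdot\mid E_k)$ and $t_l=\pi_Y(\cdot\mid T_l)$. For $L<k\le2L$ put
\[
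\bar e_k=e_k-\pi_Y,\qquad
\sigma_k=\sum_{j=1}^L\frac{t_{k-j}-t_{k+j}}{j},\qquad
\gamma_k=\frac{\bar e_k+\sigma_k}{\sqrt L}.
\]
Both $\bar e_k$ and $\sigma_k$ have total mass zero, and their densities are
bounded by $1/q_L$ in absolute value. This gives \eqref{eq:dens}.

The sums $\sum_{j=1}^L\sin(j\tau)/j$ are bounded uniformly in $L$ and $\tau$
\cite[Chapter II, \S9]{Z}. By Parseval's identity, convolution with the sequence
$j^{-1}\one_{\{0<|j|\le L\}}$ is therefore bounded on $\ell^2(\mathbb Z)$,
uniformly in $L$. Thus
\begin{equation}\label{eq:hilbert}
\sum_k\sigma_k(f)^2\le C\sum_{l=1}^{3L}t_l(f)^2\le CL,\qquad|f|\le1,
\end{equation}
and \eqref{eq:bessel} follows.

We turn to \eqref{eq:large}. Define
\[
r(z)=\int\pi(\dd x)\alpha(x,z),\qquad
\psi(x,z')=GA_{\delta_{z'}}g(x),\qquad
\Psi(z,z')=r(z)\psi(z,z').
\]
Then $w(z)/M\le r(z)\le w(z)$ and $|\psi|\le M$. By the definition of $A_\mu$,
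\[
\epsilon^{-1}B(\mu,\nu)=(\mu\otimes\nu)(\Psi)
-\int\pi(\dd x)\,\mu(\alpha(x,\cdot))\,\nu(\psi(x,\cdot)).
\]
Take $\mu=\nu=\gamma_k$ and sum over $k$. The last term contributes at most $C$ in
absolute value, by \eqref{eq:bessel} and the Cauchy--Schwarz inequality. For the
first term, expand
\[
L\,\gamma_k\otimes\gamma_k=\bar e_k\otimes\bar e_k
+\sigma_k\otimes(\bar e_k+\sigma_k)-\pi_Y\otimes\sigma_k+e_k\otimes\sigma_k .
\]
We integrate $\Psi$ against these four measures and sum over $k$.

The first sum is at most $CL$ in absolute value, since $\Psi$ is bounded.

For the second, use $|\Psi(z,z')|\le Mw(z)$. Since $w\le M4^{1-l}$ on $T_l$, we
have $\sum_k|\sigma_k|(w)\le C\log(L+1)$. Also
$\|\bar e_k+\sigma_k\|\le C\log(L+1)$. So this sum is at most
$C\log^2(L+1)\le CL$ in absolute value.

Up to sign, the third sum is $\sum_k\sigma_k(f)$ for the bounded function
$f=\int\pi_Y(\dd z)\Psi(z,\cdot)$. By \eqref{eq:hilbert} and the Cauchy--Schwarz
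inequality, it is at most $CL$ in absolute value.

The terms of the fourth sum are
$(e_k\otimes\sigma_k)(\Psi)=e_k(r\cdot GA_{\sigma_k}g)$. Since $g=1$ on every
$T_l$,
\[
A_{\sigma_k}g(x)=\epsilon\,(1-g(x))\sum_{j=1}^L
\frac{t_{k-j}(\alpha(x,\cdot))-t_{k+j}(\alpha(x,\cdot))}{j}.
\]
Every summand is nonnegative, because $\alpha(x,z)$ is nondecreasing in $w(z)$. If
$x\in S_k$, then $g(x)=0$, $\alpha(x,\cdot)=1$ on $T_{k-j}$, and
$\alpha(x,\cdot)\le1/2$ on $T_{k+j}$. Therefore
\[
A_{\sigma_k}g\ge\frac\epsilon2\log(L+1)\,\one_{S_k}\qquad\mbox{on all of }\X .
\]
The kernel $G$ is nonnegative. For $z\in E_k$ we have
$G(z,S_k)\ge(1-\epsilon)c_0$ and $r(z)\ge c_0/M$. Hence the fourth sum is at least
$cL\log(L+1)$. Dividing by $L$ gives \eqref{eq:large}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\it Step 1: the auxiliary chain.}
We attach one family of perturbations to each dyadic time scale. Let $s$ range over
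the positive integers with $L_s:=L(2^s)\ge1$. Let $\gamma_{s,k}$,
$L_s<k\le2L_s$, be the measures of Lemma~\ref{lem:fejer} for $L=L_s$.

For each pair $(s,k)$, independently, let $\{\xi_{s,k}(i)\}_{i\in\mathbb Z}$ be the
stationary Markov chain on $\{\pm1\}$ that at each step is redrawn uniformly with
probability $2^{-s}$, and is otherwise unchanged. With $\eta=1/14$, put
\[
\zeta_{s,k}(i)=\frac{\xi_{s,k}(i)-\xi_{s,k}(i-2^s)}2,\qquad
\mu_i=\pi_Y+\eta\sum_{s,k}2^{-s/2}\zeta_{s,k}(i)\,\gamma_{s,k}.
\]
By \eqref{eq:dens} and the definition of $L_s$, the density of $\mu_i-\pi_Y$ is at
most $2\eta\sum_{s\ge1}2^{-3s/8}<1/2$ in absolute value. So $\mu_i$ is a
probability measure, $\mu_i\ge\pi_Y/2$, and $\E\mu_i=\pi_Y$.

Given all the chains $\xi_{s,k}$, let the $Y_i$ be independent with laws $\mu_i$.
The sequence $\{Y_i\}$ is stationary with marginal law $\pi_Y$. It is ergodic,
being a factor of a product of mixing systems, namely the chains $\xi_{s,k}$ and an
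independent i.i.d.\ sequence.

\smallskip\noindent{\it Step 2: its empirical measure.}
Fix $n$. Let $\bar\zeta_{s,k}=n^{-1}\sum_{i=1}^n\zeta_{s,k}(i)$ and
\[
\Delta=\frac1n\sum_{i=1}^n\mu_i-\pi_Y
=\eta\sum_{s,k}2^{-s/2}\bar\zeta_{s,k}\,\gamma_{s,k}.
\]
The variables $\bar\zeta_{s,k}$ are independent and centered. By telescoping,
$|\bar\zeta_{s,k}|\le1\wedge(2^s/n)$. Summing geometric series on either side of
$2^s=n$, we get
\begin{equation}\label{eq:sums}
\sum_s2^{-s}\Big(1\wedge\frac{2^s}n\Big)^2\le\frac Cn,\qquad
\|\Delta\|\le C\sum_s2^{-3s/8}\Big(1\wedge\frac{2^s}n\Big)\le Cn^{-3/8}.
\end{equation}
Let $|f|\le1$. By \eqref{eq:bessel} and \eqref{eq:sums}, $\Delta(f)$ is a sum of
independent centered bounded variables, and the squares of their bounds add up to
at most $C/n$. Hoeffding's inequality applies to $\Delta(f)$. It also applies,
conditionally on the $\xi_{s,k}$, to $\theta_n(f)-\pi_Y(f)-\Delta(f)$. Together
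these give \eqref{eq:hoeff}, and hence $v_n\le C/n$.

We also need a lower bound at one scale:
\begin{equation}\label{eq:scale}
\E\bar\zeta_{s,k}^2\ge1/12\qquad\mbox{if }4n\le2^s<8n .
\end{equation}
With probability at least $1-2n2^{-s}\ge1/2$, the chain $\xi_{s,k}$ is not redrawn
at any time in $(1-2^s,n-2^s]\cup(1,n]$. Independently of this,
$\xi_{s,k}(n-2^s)\ne\xi_{s,k}(1)$ with probability at least $(1-e^{-1/2})/2$,
because these two times are at least $2^{s-1}$ apart. When both events occur,
$|\bar\zeta_{s,k}|=1$. This proves \eqref{eq:scale}.

\smallskip\noindent{\it Step 3: removing the sampling noise.}
Since $L(n)\le n^{1/8}$, by increasing $C$ we may assume that $n$ exceeds a constant
depending on $M$. We may also assume $L(n)\ge1$. Choose the test function
$f=(I-Q)g$. It satisfies $|f|\le1$, $\pi(f)=0$ and $Gf=g-\pi(g)$. We claim that
\begin{equation}\label{eq:noise}
\E f(X_n)=\E\pi_{\pi_Y+\Delta}(f)+O(n^{-1}).
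\end{equation}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on
$[1/3,\infty)$. For a probability measure $\nu$ put
$F(\nu)=\chi(\nu(w))\pi_\nu(f)$. Since $\PP(\theta_n(w)<1/3)\le C/n$,
Lemma~\ref{lem:freeze} gives $\E f(X_n)=\E F(\theta_n)+O(n^{-1})$.

Suppose that $\nu(w),\nu'(w)\ge1/8$. By \eqref{eq:doeblin}, the operator
$G_\nu h=\sum_{t\ge0}(P_\nu^th-\pi_\nu(h))$ has norm at most $C$ on bounded
functions. As in \eqref{eq:pert},
$\pi_{\nu'}-\pi_\nu=\pi_{\nu'}A_{\nu'-\nu}G_\nu$. Using this twice,
\[
\pi_{\nu'}(f)=\pi_\nu(f)+\pi_\nu A_{\nu'-\nu}G_\nu f+O(\|\nu'-\nu\|^2).
\]
Combine this with Taylor's formula for $\chi$. We obtain, uniformly over
probability measures with $\|\nu'-\nu\|\le2/n$,
\begin{equation}\label{eq:taylor}
F(\nu')=F(\nu)+(\nu'-\nu)(\psi_\nu)+O(n^{-2}),
\end{equation}
where $\psi_\nu$ depends only on $\nu$ and $|\psi_\nu|\le C$. Indeed, if
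$\nu(w)\ge1/5$ then $\nu'(w)\ge1/8$ and the expansion applies. If $\nu(w)<1/5$ then
$F(\nu)=F(\nu')=0$, and we take $\psi_\nu=0$.

We now use Lindeberg's replacement method. Let
\[
\nu_i=\frac1n\Big(\sum_{j=1}^i\delta_{Y_j}+\sum_{j=i+1}^n\mu_j\Big),
\qquad0\le i\le n .
\]
Given the $\xi_{s,k}$ and $Y_1,\dots,Y_{i-1}$, the measure $\nu_{i-1}$ is fixed,
and $\nu_i-\nu_{i-1}=(\delta_{Y_i}-\mu_i)/n$ has mean zero. So \eqref{eq:taylor}
gives $\E F(\nu_i)-\E F(\nu_{i-1})=O(n^{-2})$. Here $\nu_n=\theta_n$,
$\nu_0=\pi_Y+\Delta$ and $\nu_0(w)\ge1/2$. Summing over $i$ proves
\eqref{eq:noise}.

\smallskip\noindent{\it Step 4: the quadratic term.}
Apply \eqref{eq:pert} three times. Since $A_\Delta$ annihilates constants,
\[
\pi_{\pi_Y+\Delta}(f)=\pi A_\Delta g+B(\Delta,\Delta)
+\pi_{\pi_Y+\Delta}A_\Delta GA_\Delta GA_\Delta g .
\]
The first term has mean zero. The third is $O(\|\Delta\|^3)=O(n^{-9/8})$ by
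\eqref{eq:sums}. For the second, independence and \eqref{eq:large} give
\[
\E B(\Delta,\Delta)
=\eta^2\sum_s2^{-s}z_s\sum_kB(\gamma_{s,k},\gamma_{s,k})
\ge\eta^2\sum_s2^{-s}z_s\big(c\log(L_s+1)-C\big),
\]
where $z_s=\E\bar\zeta_{s,k}^2$ does not depend on $k$. By \eqref{eq:sums},
$\sum_s2^{-s}z_s\le C/n$. Among the logarithmic terms, which are all positive, we
keep only the one with $4n\le2^s<8n$. For this $s$ we have $L_s\ge L(n)$, and
\eqref{eq:scale} applies. With \eqref{eq:noise}, we arrive at
\[
\E f(X_n)-\pi(f)\ge\frac{c\log(1+L(n))-C}{n},
\]
which proves \eqref{eq:lower}.

Finally, if $q_L\ge\exp(-L^p)$ for large $L$, then $L(n)\ge c(\log n)^{1/p}$ for
large $n$. The last assertion follows from \eqref{eq:lower} and
Corollary~\ref{cor:upper}.
\end{proof}

\subsection{An example attaining the upper bound}

A standard kernel and a tempered auxiliary distribution are enough to satisfy A3
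with $q_L\ge e^{-CL}$.

\begin{Example}\label{ex:gibbs}
Let $\phi$ be the standard normal density. On $\X=(0,1)\times\mathbb R$ consider
the density
\[
\pi(u,y)=\tfrac12\phi(y)+\tfrac12u\,\phi(uy).
\]
Thus $u$ is uniform, and given $u$ the variable $y$ comes with equal probabilities
from the spike $N(0,1)$ and the slab $N(0,u^{-2})$. For every $\beta\in(0,1)$ the
function $\pi^\beta$ is integrable, because
$\int_0^1u^{\beta-1}\dd u<\infty$. Fix such a $\beta$ and take
$\pi_Y\propto\pi^\beta$. Then $w\propto\pi^{1-\beta}$ is positive, bounded and
continuous. Let $P$ be the random scan Gibbs sampler, which updates $u$ or $y$ with
probability $1/2$ each.

For a small $\rho\in(0,1/2)$, put
\[
H_j=\{\rho^j\le u\le2\rho^j,\ 1\le uy\le2\},\qquad
E_k=\{\rho^{2k}\le u\le2\rho^{2k},\ |y|\le1\},
\]
and let $T_k=H_{2k-1}$ and $S_k=H_{2k}$. On $H_j$ we have
$\phi(y)\le\phi(1/u)\le u$, so the density $\pi$ lies between
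$\frac12\phi(2)\rho^j$ and $2\rho^j$. Hence A3(ii) holds if $\rho$ is small enough.

On $E_k$ the density is at least $\frac12\phi(1)$. From a point of $E_k$ the Gibbs
sampler reaches $S_k$ with probability at least $\frac14\int_1^2\phi$, by updating
$y$ and drawing from the slab. This gives A3(i).

Finally, $\pi(H_j)\ge c\rho^j$, $\pi(E_k)\ge c\rho^{2k}$ and $\pi_Y\ge\pi/M$, so
$q_L\ge e^{-CL}$. With the auxiliary chain of Theorem~\ref{thm:lower}, the IT
algorithm therefore satisfies
\[
\frac{c\log\log n}{n}\le\TV{\mathcal L_{X_n}-\pi}\le\frac{C\log\log n}{n}
\]
for all large $n$. With the same target, kernel and auxiliary chain, the error of
IRMCMC is $O(n^{-1})$ by \cite[Corollary 1]{AW}.
\end{Example}

\begin{thebibliography}{99}

\bibitem{AJDD}
Andrieu, C., Jasra, A., Doucet, A. and Del Moral, P. (2011).
On nonlinear Markov chain Monte Carlo. {\it Bernoulli} 17, 987--1014.

\bibitem{A09}
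Atchad\'e, Y.~F. (2009).
Resampling from the past to improve on MCMC algorithms.
{\it Far East J. Theor. Stat.} 27, 81--99. arXiv:math/0605452.

\bibitem{AW}
Atchad\'e, Y. and Wang, Y. (2015).
On the convergence rates of some adaptive Markov chain Monte Carlo algorithms.
{\it J. Appl. Probab.} 52, 811--825. Statements and numbering are taken from
arXiv:1207.6779.

\bibitem{Barta}
Barta, W. (2014).
Forgetting the starting distribution in finite interacting tempering.
arXiv:1406.0547.

\bibitem{BDD}
Bercu, B., Del Moral, P. and Doucet, A. (2012).
Fluctuations of interacting Markov chain Monte Carlo methods.
{\it Stochastic Process. Appl.} 122, 1304--1331.

\bibitem{DD}
Del Moral, P. and Doucet, A. (2010).
Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued
equations. {\it Ann. Appl. Probab.} 20, 593--639.

\bibitem{EL}
Ebbers, M. and L\"owe, M. (2019).
Equi-energy sampling does not converge rapidly on the mean-field Potts model with
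three colors close to the critical temperature. arXiv:1904.00394.

\bibitem{FMP}
Fort, G., Moulines, E. and Priouret, P. (2011).
Convergence of adaptive and interacting Markov chain Monte Carlo algorithms.
{\it Ann. Statist.} 39, 3262--3289.

\bibitem{FMPV}
Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2014).
A central limit theorem for adaptive and interacting Markov chains.
{\it Bernoulli} 20, 457--485. arXiv:1107.2574.

\bibitem{KZW}
Kou, S.~C., Zhou, Q. and Wong, W.~H. (2006).
Equi-energy sampler with applications in statistical inference and statistical
mechanics. {\it Ann. Statist.} 34, 1581--1619.

\bibitem{KP}
Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970).
The main triangle projection in matrix spaces and its applications.
{\it Studia Math.} 34, 43--68.

\bibitem{MT}
Mengersen, K.~L. and Tweedie, R.~L. (1996).
Rates of convergence of the Hastings and Metropolis algorithms.
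{\it Ann. Statist.} 24, 101--121.

\bibitem{PS}
Pillai, N.~S. and Smith, A. (2013).
Finite sample properties of adaptive Markov chains via curvature.
arXiv:1309.6699.

\bibitem{SW}
Schmidler, S.~C. and Woodard, D.~B. (2011).
Lower bounds on the convergence rates of adaptive MCMC methods.
ORIE technical report, Cornell University.

\bibitem{Z}
Zygmund, A. (1959).
{\it Trigonometric Series}, Vol.~I, 2nd edition. Cambridge University Press.

\end{thebibliography}

\end{document}
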